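# Optimal Worst-Case MAP Approximation for Markov Networks with Gaussian Potentials by Restarted Mean Field Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Annealed mean field analysis seeks the maximum a posteriori (MAP) estimate of a Markov network by fitting a product of Gaussians whose covariances shrink to zero. This paper determines how close to the MAP value a polynomial-time method can be guaranteed to come, assuming P ≠ NP, and shows that annealing with suitable restarts comes that close. The networks have an arbitrary graph, a proper Gaussian prior, and nodes of fixed dimension. The log-likelihoods come from any fixed finite family of efficiently computable functions that are bounded above and have bounded second and third derivatives. To such a family we attach a constant $\Delta\in[0,\infty]$, given by a variational formula on a single node. Restarted annealing loses at most $\Delta+\epsilon$ per node in log-posterior, in time polynomial in $1/\epsilon$ and in the size, scale, and conditioning of the network. Guaranteeing any loss below $\Delta$ is NP-hard, even at bounded condition number. The constant vanishes exactly when all the likelihoods are log-concave. The key step is that one annealing run, started from independent Gaussians, does as well as every coupling of those Gaussians, up to discretization error.

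**Index Terms**—Mean field, deterministic annealing, MAP estimation, latent Gaussian model, hardness of approximation.

## 1 Introduction

Many estimation problems in vision and signal processing combine a Gaussian prior, which ties the unknowns together, with non-Gaussian local likelihoods, which describe clutter, outliers, or ambiguous measurements. The posterior can then have exponentially many modes.

Hua and Wu [1] proposed to look for the highest mode by deterministic annealing (DA) of a Gaussian mean field. They proved that the global minimizer of the Kullback-Leibler (KL) divergence converges to the MAP estimate as the covariance vanishes. An algorithm, however, follows local minimizers. They therefore asked for an optimal annealing scheme, and for necessary and sufficient conditions for global optimality.

We answer the worst-case form of both questions for networks with Gaussian potentials. Fix the node dimension and a finite family $\mathcal F$ of log-likelihoods, each bounded above with bounded second and third derivatives. Define

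$$\Delta=\inf_{\theta}\ \sup_{\ell\in\mathcal F,\;Y}\ \Big\{E\,\ell(Y)-E\,\ell\big(EY+\sqrt\theta\,G_Y\big)\Big\}.\tag{1}$$

Here $Y$ is a square-integrable state of one node, and $G_Y$ is a centered Gaussian with the covariance of $Y$. The variable $\theta\ge0$ is an independent temperature multiplier with $E\theta\le1$. For networks with $L$ nodes, Theorem 4 shows the following.

1. Annealed mean field, restarted from Gaussians that each node tunes by a local rule, comes within $(\Delta+\epsilon)L$ of the maximal log-posterior. The time is polynomial in $L$, $1/\epsilon$, and the scale and conditioning of the prior.
2. Unless P = NP, no polynomial-time algorithm guarantees a loss of $dL$ for any $d<\Delta$.
3. $\Delta=0$ if and only if every member of $\mathcal F$ is concave.

Thus the independence assumption of the mean field costs nothing in the worst case. The optimality statement concerns the restarted scheme. For a single run we prove a comparison inequality (Theorem 1), but we do not claim optimality.

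Section 2 reviews earlier work. Section 3 analyzes one annealing run, and Section 4 generalizes (1). Section 5 presents the restarted algorithm, and Section 6 establishes its optimality. Section 7 evaluates $\Delta$ for standard likelihoods, and Section 8 concludes. The proofs of the theorems are in the appendices.

## 2 Related Work

The relevant work concerns annealing, approximation thresholds, and optimization without large matrix variables.

Simulated annealing reaches the global optimum under logarithmic cooling [2], which can take exponential time. Deterministic methods such as graduated nonconvexity [3] were designed to avoid this cost. Existing guarantees for Gaussian smoothing either impose conditions on the whole smoothed landscape [4], [5], [6] or give only a stationary point [7]. The heat equation is used along the annealing path in [4], [7]. Accumulating Hessian gains along a path is also the basis of Subag's algorithm for random spin glass energies [8]. Our results make no assumption on the joint landscape.

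Gaussian rounding of a semidefinite program (SDP) goes back to [9], [10]. It is known to be optimal for particular homogeneous problems, including the $\ell_p$ Grothendieck problem [11], [12], the positive semidefinite Grothendieck problem [13], and, under the Unique Games Conjecture, kernel clustering [14]. Quadratic maximization over general convex bodies is studied up to constant factors in [15]. For finite label sets, Raghavendra [16] showed that an SDP is optimal under the same conjecture, a proof of which was recently announced [17]. Moment-matched Gaussians also appear in the study of approximation resistance [18].

To our knowledge, no exact threshold was known for general continuous likelihoods. Our hardness proof does not use Unique Games. Its linear encoding and decoding follow [12], [13]. The new ingredient is a duality argument that produces a tight gadget for an arbitrary likelihood.

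A nonpositive Hessian serves as an SDP dual certificate in the analysis of low-rank relaxations [19]. Exponential weights [20] are a standard way to combine such certificates [21]. SDP guarantees have been obtained with linear memory [22], and by message passing on high-dimensional vectors [23]. Our restart rule combines exponential weights with moment matching and quadratic messages, in the spirit of expectation consistent inference [24]. What is new on the algorithmic side is that mean field annealing supplies both the certificate and the solution, with no SDP solver and no rounding step.

## 3 Annealed Gaussians and Their Couplings

Fix the node dimension $N$. A function $\ell:\mathbb R^N\to\mathbb R$ is *admissible* if it is $C^3$, is bounded above, and has bounded second and third derivatives. Let $\mathcal F$ be a fixed finite family of admissible functions, and let $K\ge1$ bound these derivatives in operator norm. After subtracting constants, we assume $\ell\le0$.

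Logarithms of scalar Gaussian mixtures, as used in [1, Section 7.2], are admissible. So are Student log-likelihoods and the logarithm of a Gaussian plus a constant clutter level.

A *network* has log-posterior, up to a constant,

$$f(x)=q(x)+\sum_{i=1}^L\ell_i(x_i),\qquad q(x)=-\tfrac12(x-c)^TA(x-c),\tag{2}$$

where $x_i\in\mathbb R^N$, $\ell_i\in\mathcal F$, and $A\succ0$. Nodes $i$ and $j$ are linked when the block $A_{ij}$ is nonzero. Observations that enter as $\ell_i(x_i-z_i)$ are absorbed into $c$ by translation.

Write $\langle S,S'\rangle=\operatorname{tr}(SS')$ for symmetric matrices. For a standard Gaussian vector $Z$ and $S\succeq0$, put

$$u_\ell(m,S)=E\,\ell(m+S^{1/2}Z),\qquad H_\ell(m,S)=\nabla_m^2u_\ell(m,S).$$

We write $u_i,H_i$ when $\ell=\ell_i$. Given initial means $m_i$ and covariances $\Sigma_i\succeq0$, the mean field objective at temperature $\tau\in[0,1]$ is

$$F_\tau(\mu)=q(\mu)+\sum_iu_i(\mu_i,\tau\Sigma_i).\tag{3}$$

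For nonsingular covariances, $-F_\tau(\mu)$ is the KL divergence from $\prod_i\mathcal N(\mu_i,\tau\Sigma_i)$ to the posterior, up to a term independent of $\mu$. Also $F_0=f$. In [1], every $\Sigma_i$ is the same multiple of the identity.

An *annealing run* with mesh $\delta$ and tolerance $\eta$ uses temperatures $1=\tau_1>\dots>\tau_M>\tau_{M+1}=0$ with gaps at most $\delta$. It starts at $\mu^0=m$. For $k=1,\dots,M$, it finds any point $\mu^k$ such that

$$F_{\tau_k}(\mu^k)\ge F_{\tau_k}(\mu^{k-1}),\qquad \nabla^2F_{\tau_k}(\mu^k)\preceq\eta I.\tag{4}$$

The output is $\hat x=\mu^M$. Each node also records its average curvature

$$D_i=\sum_{k=1}^M(\tau_k-\tau_{k+1})\,H_i(\mu_i^k,\tau_k\Sigma_i).\tag{5}$$

Any ascent that ends at a local maximum satisfies (4), and Lemma 2 gives a polynomial-time procedure. We use (4) in place of the two fixed-point updates of [1], for the following reasons. With Gaussian potentials, the update [1, (21)] does not depend on the temperature. The update [1, (23)] moves the mean by $\sigma^2\nabla G/G$, where $G$ is the expected log-density, and this is the wrong direction when $G<0$.

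**Theorem 1.** *For every network and every annealing run, the block diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_L)$ satisfies $D\preceq A+\eta I$ and $\|D\|\le K$, and*

$$f(\hat x)\ge F_1(m)-\frac12\sum_i\langle D_i,\Sigma_i\rangle-\frac{K\delta}2\sum_i(\operatorname{tr}\Sigma_i)^{3/2}.\tag{6}$$

*Consequently, for every random vector $X$ with marginals $X_i\sim\mathcal N(m_i,\Sigma_i)$, however they depend on each other,*

$$f(\hat x)\ge Ef(X)-\frac\eta2\sum_i\operatorname{tr}\Sigma_i-\frac{K\delta}2\sum_i(\operatorname{tr}\Sigma_i)^{3/2}.\tag{7}$$

**Proof.** See Appendix 2. □

A mean field cannot represent correlations between nodes. By (7), cooling nevertheless recovers all the expected log-posterior that the best correlations would have provided. It remains to choose the initial marginals.

## 4 The Gaussian Deficit of a Likelihood Family

We allow the output to be compared with more general targets than the MAP value. A *benchmark* consists of a set $\mathcal Y\subseteq\mathbb Q^N$ with at least two points, and a function $h_\ell:\mathcal Y\to\mathbb R$ for each $\ell\in\mathcal F$. Writing $h_i=h_{\ell_i}$, its value on a network is

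$$\mathrm{OPT}_h=\sup_{y\in\mathcal Y^L}\Big\{q(y)+\sum_ih_i(y_i)\Big\}.$$

The *MAP benchmark* has $\mathcal Y=\mathbb Q^N$ and $h_\ell=\ell$, so that $\mathrm{OPT}_h=\max f$. Other choices restrict the competitor's range or, with $h_\ell=C\ell$, allow a multiplicative loss in the likelihood terms.

Let $\mathcal M$ be the set of probability laws on $[0,\infty)$ with mean at most one. For a finitely supported law $p$ on $\mathcal Y$, with mean $m_p$ and covariance $\Sigma_p$, define

$$\Psi_{\ell,p}(\nu)=E_p\,h_\ell-\int u_\ell(m_p,\theta\Sigma_p)\,d\nu(\theta),\qquad \Delta_h=\inf_{\nu\in\mathcal M}\ \sup_{\ell,p}\ \Psi_{\ell,p}(\nu).\tag{8}$$

We call $\Delta_h$ the *Gaussian deficit*. It does not involve the graph or the prior. For the MAP benchmark it equals (1). This follows by approximating $Y$ in mean square by finitely valued rational vectors, using Lemma 1 and the linear growth of $\nabla\ell$.

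In statements about running time, we assume that each $\ell$, its first two derivatives, and each $h_\ell$ are computable in polynomial time. We count arithmetic operations and evaluations of $u_\ell$, $\nabla u_\ell$, and $H_\ell$. These are integrals in the fixed dimension $N$, so quadrature gives them to inverse-polynomial accuracy, which is all that the estimates require.

## 5 Variational MAP with Restarts

The algorithm is shown in Fig. 1. Each node keeps a distribution on a finite set $\mathcal Y$ and starts annealing from the Gaussian with the same moments, rescaled by a multiplier $\theta$ common to all nodes. It then uses the curvature seen during cooling to revise its distribution.

---

**Restarted Variational MAP**

Parameters: a number of rounds $T$, a rate $\beta$, a grid $\Theta=\{0,\xi,2\xi,\dots,\bar\theta\}$, a mesh $\delta$, and a tolerance $\eta$. Repeat Steps 1–4 for $t=1,\dots,T$.

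1) `Projection:` At each node, set $p_i^t(y)\propto\exp\big(\beta\sum_{s<t}g_i^s(y)\big)$ for $y\in\mathcal Y$. Let $m_i$ and $\Sigma_i$ be its mean and covariance.

2) `Reheating:` Choose a law $\nu$ on $\Theta$, with mean at most one, that maximizes $\sum_\theta\nu(\theta)\sum_iu_i(m_i,\theta\Sigma_i)$. This linear program has a solution with at most two atoms.

3) `Annealing:` For each atom $\theta$, perform a run from $(m_i,\theta\Sigma_i)_{i\le L}$, obtaining $\hat x^\theta$ and $D_i^\theta$. Set $\bar D_i=\sum_\theta\nu(\theta)\,\theta D_i^\theta$.

4) `Feedback:` At each node, set
$$g_i^t(y)=h_i(y)+\nabla_iq(m)^T(y-m_i)-\tfrac12(y-m_i)^T\bar D_i(y-m_i).$$

5) `Result:` Return the output $\hat x$ with the largest value of $f$ over all runs.

---

Fig. 1. The restarted variational MAP algorithm.

**Theorem 2.** *Let $\mathcal Y$ be finite and contained in the ball of radius $\rho\ge1$ about the origin. For every $\epsilon>0$, the parameters in Fig. 1 can be chosen so that*

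$$f(\hat x)\ge\mathrm{OPT}_h-(\Delta_h+\epsilon)L.\tag{9}$$

*The running time is polynomial in $L$, $\|A\|$, $|c|$, $\rho$, $|\mathcal Y|$, $\max|h|$, and $1/\epsilon$.*

**Proof.** See Appendix 2. □

The algorithm does not need to know $\Delta_h$. The feedback at a node involves only that node and its neighbors. The proof also produces a computable upper bound on $\mathrm{OPT}_h$ that certifies (9). For fixed $\mathcal Y$ and $\epsilon$, the number of restarts is independent of $L$ when the absolute row sums of $A$ and the entries of $c$ are bounded.

## 6 Optimality of the Annealing Scheme

**Theorem 3.** *For every benchmark and every real $d<\Delta_h$, there are constants $\alpha$ and $\epsilon>0$, and a polynomial-time map from 3SAT formulas to networks with rational data, such that*

- *satisfiable formulas give $\mathrm{OPT}_h\ge\alpha L$;*
- *unsatisfiable formulas give $\max f\le(\alpha-d-\epsilon)L$.*

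*In these networks, $\|A\|$, $\|A^{-1}\|$, and $\max_i|c_i|$ are bounded independently of the formula. Hence, unless P = NP, no polynomial-time algorithm guarantees $f(\hat x)\ge\mathrm{OPT}_h-dL$ on them.*

**Proof.** See Appendix 3. □

Theorems 2 and 3 match for every finite benchmark. For MAP estimation itself they give the main result.

**Theorem 4.** *Let $\mathcal F$ be a finite admissible family, and let $\Delta$ be given by (1).*

*(a) If $\Delta<\infty$, the algorithm of Fig. 1, with $h_\ell=\ell$ on a suitable grid, returns $\hat x$ with $f(\hat x)\ge\max f-(\Delta+\epsilon)L$. The time is polynomial in $L$, $\|A\|$, $\|A^{-1}\|$, $|c|$, and $1/\epsilon$.*

*(b) For every $d<\Delta$, it is NP-hard to guarantee $f(\hat x)\ge\max f-dL$, even when $\|A\|$, $\|A^{-1}\|$, and $\max_i|c_i|$ are bounded by a constant depending on $d$ and $\mathcal F$.*

*(c) $\Delta=0$ if and only if every $\ell\in\mathcal F$ is concave.*

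**Proof.** See Appendix 4. □

Part (c) is the condition for global optimality over all networks. If the likelihoods are log-concave, every local maximum is global. Otherwise, unless P = NP, every polynomial-time method loses a fixed amount per node on some networks.

The same threshold holds when the non-Gaussian factors read linear combinations of the unknowns. This covers regression likelihoods and non-Gaussian pair potentials.

**Corollary 1.** *Parts (a) and (b) hold with the same $\Delta$, counted per factor, for $f(x)=q(x)+\sum_{i=1}^L\ell_i(B_ix-z_i)$ on $\mathbb R^n$. In (a), the algorithm runs on an auxiliary network with one node per factor, and the time is also polynomial in $n$, $\|B\|$, and $|z|$.*

**Proof.** See Appendix 4. □

## 7 Examples

Changing $\ell$ by at most $\epsilon$ in the supremum norm changes $f$ by at most $\epsilon L$, and $\Delta$ by at most $2\epsilon$. Parts (a) and (b) therefore extend, at each fixed accuracy, to uniform limits of efficiently computable admissible functions. We use this in Sections 7.1 and 7.3, where the norm and the maximum can be smoothed.

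### 7.1 Range Measurements and Two-Mode Likelihoods

For $\ell(x)=-(|x|-R)^2/(2\sigma^2)$, in every dimension,

$$\Delta=\Big(\frac12-\frac1\pi\Big)\frac{R^2}{\sigma^2}.\tag{10}$$

To prove this, scale to $R=\sigma=1$. If $Y$ has mean $m$ and covariance of trace $s$, the expression in braces in (1) equals

$$-\tfrac12(1-E\theta)s+E|Y|-E|m+\sqrt\theta\,G_Y|.\tag{11}$$

For $Y$ uniform on $\pm e_1$, it is $\frac12+E\big[\theta/2-\sqrt{2\theta/\pi}\big]\ge\frac12-\frac1\pi$.

For the upper bound take $\theta=2/\pi$. A centered Gaussian $G$ with covariance $S$ satisfies

$$Ee^{-t|m+G|^2}=\frac{e^{-t\,m^T(I+2tS)^{-1}m}}{\sqrt{\det(I+2tS)}}\le\frac{e^{-t|m|^2/(1+2t\operatorname{tr}S)}}{\sqrt{1+2t\operatorname{tr}S}}.$$

Since $|x|$ is a positive multiple of $\int_0^\infty(1-e^{-t|x|^2})t^{-3/2}dt$, it follows that $E|m+G|\ge E\big||m|+\sqrt{\operatorname{tr}S}\,Z_1\big|$. Also $E|Y|\le\sqrt{|m|^2+s}$. For $s>0$, the last two terms of (11) therefore sum to at most $\sqrt s\,\chi(|m|/\sqrt s)$, where

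$$\chi(a)=\sqrt{a^2+1}-E\big|a+\sqrt{2/\pi}\,Z_1\big|.$$

Now $\chi''(a)=(1+a^2)^{-3/2}-e^{-\pi a^2/4}$ has the sign of $\pi a^2/4-\frac32\log(1+a^2)$, which is first negative and then positive. Since $\chi'(0)=\chi'(\infty)=0$, we have $\chi'\le0$, so $\chi\le\chi(0)=1-2/\pi$. Thus (11) is at most $(1-2/\pi)(\sqrt s-s/2)\le\frac12-\frac1\pi$, which proves (10).

For $N=1$, the logarithm of an equal mixture of $\mathcal N(\pm R,\sigma^2)$ differs from $\ell$ by a constant plus a term in $[0,\log2]$. Its threshold is therefore within $\log2$ of (10).

### 7.2 Clutter and Heavy Tails

Suppose that an admissible $\ell$ is bounded and tends to $\inf\ell$ at infinity, as for a Gaussian with a clutter level. Then $\Delta=\sup\ell-\inf\ell$, so returning the prior mean is already optimal in the worst case.

The upper bound is immediate. For the lower bound, let $Y$ equal a maximizer $y$ with probability $1-w$, and $y+Re_1$ with probability $w$. A Gaussian on this line with mean $y+wRe_1$ gives mass $O(1/(wR))$ to any fixed bounded set, whatever its variance. Let $R\to\infty$, and then $w\to0$.

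For $\ell(x)=-\log(1+|x|^2)$, take $y=0$ and $w=1/4$. Then $E\ell(Y)=-\frac14\log(1+R^2)$, while every such Gaussian has expectation at most $-\frac12\log(1+R^2/16)$. Hence $\Delta=\infty$, and no constant loss per node can be guaranteed unless P = NP.

### 7.3 Finite Label Sets

Let $\ell(x)=-\frac12\operatorname{dist}(x,\mathcal Y)^2$ for a finite set $\mathcal Y$. We have

$$\max_x\big\{q(x)-\tfrac12|x-y|^2\big\}=-\tfrac12(y-c)^TQ(y-c),\qquad Q=(A^{-1}+I)^{-1}.$$

Solutions therefore transfer without loss, in both directions, between (2) and the maximization of this quadratic over $\mathcal Y^L$. So $\Delta$ is also the exact threshold for the discrete problem with $0\prec Q\prec I$, where the algorithm's time is polynomial in $\|Q^{-1}\|$ and $\|(I-Q)^{-1}\|$ as well.

When $\mathcal Y$ consists of the coordinate vectors, every pairwise energy with $N$ labels has this form, up to scale and an additive constant. For $\mathcal Y=\{\pm1\}$, the threshold $\frac12-\frac1\pi$ is the additive counterpart of the ratio $2/\pi$ of [10], [13].

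## 8 Conclusion and Future Work

For networks with Gaussian potentials and a fixed admissible family of likelihoods, we have shown the following.

1. One run of mean field annealing matches the best coupling of its initial marginals, up to discretization error.
2. With locally tuned restarts, annealing approaches the loss $\Delta$ per node. No polynomial-time method guarantees less unless P = NP.
3. Under the same assumption, an arbitrarily small loss can be guaranteed on all networks exactly when the likelihoods are log-concave.

Some questions remain open.

1. What is the exact worst-case loss of a single run with a common temperature?
2. Can the running time be made nearly linear on sparse networks?
3. How does the threshold depend on a prescribed bound for the condition number of $A$?

## Appendix 1: Lemmas

**Lemma 1.** *Let $\ell\in\mathcal F$ and $\Sigma\succeq0$.*

*(i) $\partial_\tau u_\ell(m,\tau\Sigma)=\frac12\langle\Sigma,H_\ell(m,\tau\Sigma)\rangle$, and this has absolute value at most $\frac K2\operatorname{tr}\Sigma$.*

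*(ii) $\|H_\ell(m,\tau\Sigma)-H_\ell(m,\tau'\Sigma)\|\le K|\sqrt\tau-\sqrt{\tau'}|\sqrt{\operatorname{tr}\Sigma}$.*

*(iii) The set $\mathcal M$ is weakly compact. The integral $\int u_\ell(m,\theta\Sigma)\,d\nu(\theta)$ is continuous in $(m,\Sigma)$ for fixed $\nu\in\mathcal M$. For fixed $(m,\Sigma)$, it is bounded and upper semicontinuous on $\mathcal M$.*

**Proof.** Part (i) is Gaussian integration by parts. Part (ii) holds because $\nabla^2\ell$ is $K$-Lipschitz and $E|\Sigma^{1/2}Z|\le\sqrt{\operatorname{tr}\Sigma}$.

The set $\mathcal M$ is tight by Markov's inequality and closed by Fatou's lemma. Continuity in $(m,\Sigma)$ follows by dominated convergence, since $\ell$ grows at most quadratically and $\theta$ is integrable. Boundedness follows from (i). Upper semicontinuity holds because the integrand is continuous and nonpositive. □

**Lemma 2.** *An annealing run can be carried out with a total of at most*

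$$\frac{3K^2}{2\eta^3}\Big(|F_1(m)|+\frac K2\sum_i\operatorname{tr}\Sigma_i\Big)$$

*moves, each of polynomial cost.*

**Proof.** If the Hessian condition in (4) fails at $\mu$, symmetric Gaussian elimination finds a unit vector $v$ with $v^T\nabla^2F_\tau(\mu)v>\eta$. Choose its sign so that $v^T\nabla F_\tau(\mu)\ge0$, and move to $\mu+(2\eta/K)v$. The third derivative along $v$ is at most $K\sum_i|v_i|^3\le K$ in absolute value. The move therefore gains at least $2\eta^3/(3K^2)$.

Repeat until (4) holds, and then lower the temperature. The objective is never positive. By Lemma 1(i), the temperature changes decrease it by at most $\frac K2\sum_i\operatorname{tr}\Sigma_i$ in total. This bounds the sum of the gains. □

**Lemma 3** (exponential weights [20]). *Let $g^1,\dots,g^T:\mathcal Y\to[-W,W]$, and let $p^t\propto\exp(\beta\sum_{s<t}g^s)$ with $\beta=W^{-1}\sqrt{2\log|\mathcal Y|/T}$. Then*

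$$\max_y\sum_tg^t(y)\le\sum_tE_{p^t}g^t+W\sqrt{2T\log|\mathcal Y|}.$$

**Proof.** The quantity $\log\sum_y\exp(\beta\sum_{s\le t}g^s(y))$ starts at $\log|\mathcal Y|$. By Hoeffding's lemma, it increases in round $t$ by at most $\beta E_{p^t}g^t+\beta^2W^2/2$. It ends at or above $\beta\max_y\sum_tg^t(y)$. □

The next lemma turns the deficit into a finite gadget.

**Lemma 4.** *Let $d<\Delta_h$. There are $\epsilon>0$, a rational $\lambda>0$, functions $\ell_1,\dots,\ell_J\in\mathcal F$, and laws $p_1,\dots,p_J$ with the following properties. Each $p_j$ is uniform on a list $y_{j,1},\dots,y_{j,r}\in\mathcal Y$, with repetitions allowed, and has mean $m_j$ and covariance $\Sigma_j\ne0$. With*

$$U(\theta)=\frac1J\sum_ju_{\ell_j}(m_j,\theta\Sigma_j),\qquad \bar h=\frac1J\sum_jE_{p_j}h_{\ell_j},\qquad\alpha=\bar h-\lambda,$$

*we have*

$$U(\theta)-\lambda\theta\le\alpha-d-4\epsilon\qquad\text{for all }\theta\ge0.\tag{12}$$

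**Proof.** Choose $\epsilon>0$ with $d'=d+6\epsilon<\Delta_h$. By Lemma 1(iii), the supremum in (8) is unchanged if $p$ must have rational probabilities and at least two support points. For such $p$, the sets $\{\nu:\Psi_{\ell,p}(\nu)>d'\}$ are open and cover $\mathcal M$. Take a finite subcover, with functions $\Psi_1,\dots,\Psi_{J'}$.

The image of $\mathcal M$ under $(\Psi_1,\dots,\Psi_{J'})$ is convex and disjoint from $(-\infty,d']^{J'}$. A separating hyperplane gives probability weights $w_j$ with $\sum_jw_j\Psi_j\ge d'$ on $\mathcal M$. Each $\Psi_j$ is bounded, so the weights can be made rational at a cost of $\epsilon$. By repeating pairs and list entries, we may take equal weights and a common list length. Thus

$$\int U\,d\nu\le\bar h-d-5\epsilon\qquad\text{for all }\nu\in\mathcal M.$$

Let $\hat U(s)$ be the supremum of $\int U\,d\nu$ over laws on $[0,\infty)$ with mean at most $s$. This function is finite, concave, and nondecreasing, so it has a supergradient $\lambda_0\ge0$ at $s=1$. Hence

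$$U(\theta)\le\hat U(\theta)\le\bar h-d-5\epsilon+\lambda_0(\theta-1).$$

Any rational $\lambda\in(\lambda_0,\lambda_0+\epsilon]$ gives (12). □

Fix these data. For an integer $n$, let $\Omega=[J]\times[r]^n$, and give $(\mathbb R^N)^\Omega$ the norm $\|w\|^2=\operatorname{avg}_{j,\omega}|w_{j,\omega}|^2$. For $a\in\mathbb R^n$, define

$$\bar m_{j,\omega}=m_j,\qquad(\Phi a)_{j,\omega}=\sum_{k=1}^na_k\,(y_{j,\omega_k}-m_j).$$

For fixed $j$ and uniform $\omega$, the summands are independent and centered. So $\|\Phi a\|=\sigma|a|$, where $\sigma^2=\operatorname{avg}_j\operatorname{tr}\Sigma_j>0$. Every $x\in(\mathbb R^N)^\Omega$ can be written uniquely as $\bar m+\Phi a+w$, with $w$ orthogonal to the range of $\Phi$. Put

$$\Lambda(x)=\operatorname{avg}_{j,\omega}\ell_j(x_{j,\omega}),\qquad S(x)=\Lambda(x)-\lambda|a|^2-\kappa\|w\|^2.$$

**Lemma 5.** *There are positive constants $\kappa_0,R,b$, independent of $n$, such that for $\kappa\ge\kappa_0$ the inequality $S(x)>\alpha-d-2\epsilon$ implies $|a|\le R$ and $\max_k|a_k|\ge b$.*

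**Proof.** Since $\Lambda\le0$, we may take $R^2=1+|\alpha-d-2\epsilon|/\lambda$. Let $C=\max_j|\nabla\ell_j(m_j)|+K\sigma R$. Taylor's formula and the Cauchy-Schwarz inequality give

$$\Lambda(x)-\Lambda(\bar m+\Phi a)\le C\|w\|+\tfrac K2\|w\|^2\le\epsilon+\kappa\|w\|^2,$$

provided that $\kappa\ge\kappa_0=K/2+C^2/(4\epsilon)$.

Next we apply Lindeberg's replacement argument. Replace the variables $y_{j,\omega_k}-m_j$, one at a time, by independent $\mathcal N(0,\Sigma_j)$ vectors. The first two moments agree, so the $k$th replacement changes the expectation of $\ell_j$ by at most $C'|a_k|^3$. Here $C'>0$ depends only on $K$ and the laws $p_j$. Therefore

$$\Lambda(\bar m+\Phi a)\le U(|a|^2)+C'R^2\max_k|a_k|.$$

If $\max_k|a_k|<b:=\epsilon/(C'R^2)$, then (12) gives $S(x)\le\alpha-d-2\epsilon$, a contradiction. □

Finally, we quote the hardness of Smooth Label Cover. An instance consists of a regular graph $(V,\mathcal E)$ and maps $\pi_{ev},\pi_{ev'}:[n]\to[n']$ for each edge $e=(v,v')$. A labeling $k:V\to[n]$ satisfies $e$ if $\pi_{ev}(k(v))=\pi_{ev'}(k(v'))$.

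**Lemma 6** ([12], as stated in [13, Theorem 2.1]). *For all $\zeta,\gamma>0$, there are integers $n,n'$ depending on $\zeta,\gamma$, and an integer $t$ depending only on $\zeta$, for which the following holds. It is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a fraction $\zeta$. The instances have these properties:*

- *For each $v$ and distinct $k,k'\in[n]$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(k)=\pi_{ev}(k')$.*
- *Every fiber of every $\pi_{ev}$ has at most $t$ elements.*
- *Every set containing a fraction $\phi$ of the vertices spans at least a fraction $\phi^2/2$ of the edges.*

## Appendix 2: Proofs of Theorems 1 and 2

**Proof of Theorem 1.** The Hessian condition in (4) states that

$$\operatorname{diag}_i\,H_i(\mu_i^k,\tau_k\Sigma_i)\preceq A+\eta I.$$

The matrix $D$ is a convex combination of the matrices on the left, each of which has norm at most $K$. This proves the two claims about $D$.

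By Lemma 1(i), Lemma 1(ii), and the first condition in (4),

$$\begin{aligned}F_{\tau_{k+1}}(\mu^k)&=F_{\tau_k}(\mu^k)-\frac12\sum_i\int_{\tau_{k+1}}^{\tau_k}\langle\Sigma_i,H_i(\mu_i^k,\tau\Sigma_i)\rangle\,d\tau\\&\ge F_{\tau_k}(\mu^{k-1})-\frac{\tau_k-\tau_{k+1}}2\sum_i\langle\Sigma_i,H_i(\mu_i^k,\tau_k\Sigma_i)\rangle\\&\qquad-\frac{K\delta}2\big(\sqrt{\tau_k}-\sqrt{\tau_{k+1}}\big)\sum_i(\operatorname{tr}\Sigma_i)^{3/2}.\end{aligned}$$

Summing over $k$ gives (6).

Let $C$ be the covariance matrix of $X$. Then $Ef(X)=F_1(m)-\frac12\langle A,C\rangle$. Since $D$ is block diagonal and $C\succeq0$,

$$\sum_i\langle D_i,\Sigma_i\rangle=\langle D,C\rangle\le\langle A,C\rangle+\eta\operatorname{tr}C.$$

Substituting this in (6) gives (7). □

**Proof of Theorem 2.** Consider round $t$, with means $m=m^t$. We have $|m_i|\le\rho$ and $\operatorname{tr}\Sigma_i\le\rho^2$. Since $\nu$ has mean at most one and $A+\eta I\succeq0$, Theorem 1 gives $\bar D\preceq A+\eta I$ and $\|\bar D\|\le K$. Expanding $q$ about $m$, we obtain for every $y\in\mathcal Y^L$

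$$q(y)+\sum_ih_i(y_i)\le q(m^t)+\sum_ig_i^t(y_i)+2\eta\rho^2L.$$

Averaging over the rounds gives the certificate

$$\mathrm{OPT}_h\le\frac1T\sum_tq(m^t)+\sum_i\max_y\frac1T\sum_tg_i^t(y)+2\eta\rho^2L.\tag{13}$$

We next bound the output from below. Let $\ell_\rho$ be the maximum of $|\ell(x)|$ over $\ell\in\mathcal F$ and $|x|\le\rho$. Given any law in $\mathcal M$, round $\theta$ down to $\Theta$ when $\theta\le\bar\theta$, and replace it by zero otherwise. The mean does not increase.

By Lemma 1(i), the rounding lowers $u_i(m_i,\theta\Sigma_i)$ by at most $K\xi\rho^2/2$. The replacement occurs with probability at most $1/\bar\theta$, and lowers it by at most $\ell_\rho$ because $u_i\le0$. The choice in Step 2 and the definition (8) therefore imply

$$\sum_\theta\nu(\theta)\sum_iu_i(m_i,\theta\Sigma_i)\ge\sum_iE_{p_i^t}h_i-\Big(\Delta_h+\frac{K\xi\rho^2}2+\frac{\ell_\rho}{\bar\theta}\Big)L.$$

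Apply (6) to each run of the round and average over $\nu$. Using $E_\nu\theta^{3/2}\le\bar\theta^{1/2}$ and

$$E_{p_i^t}g_i^t=E_{p_i^t}h_i-\tfrac12\langle\bar D_i,\Sigma_i\rangle,$$

we find that, for every $t$,

$$f(\hat x)\ge q(m^t)+\sum_iE_{p_i^t}g_i^t-\Big(\Delta_h+\frac{K\xi\rho^2}2+\frac{\ell_\rho}{\bar\theta}+\frac{K\delta\bar\theta^{1/2}\rho^3}2\Big)L.\tag{14}$$

Let $G$ bound $|\nabla_iq(m)|$ over all $i$ and all $m$ whose blocks have norm at most $\rho$. One may take $G=\|A\|(\rho\sqrt L+|c|)$. The gains are then bounded by $W=\max|h|+2\rho G+2K\rho^2$.

Average (14) over $t$, apply Lemma 3 at each node, and compare with (13). This yields

$$\frac{\mathrm{OPT}_h-f(\hat x)}L\le\Delta_h+\frac{K\xi\rho^2}2+\frac{\ell_\rho}{\bar\theta}+\frac{K\delta\bar\theta^{1/2}\rho^3}2+2\eta\rho^2+W\sqrt{\frac{2\log|\mathcal Y|}T}.$$

Choose $\xi,\bar\theta,\delta,\eta,T$, in this order, so that each of the last five terms is at most $\epsilon/5$, and use equally spaced temperatures. Since $\ell_\rho=O(\rho^2)$, the quantities $1/\xi,\bar\theta,1/\delta,1/\eta,T$ are polynomially bounded. So is the number of moves in Lemma 2. □

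## Appendix 3: Proof of Theorem 3

Take the data of Lemma 4 and the constants of Lemma 5. Given a Smooth Label Cover instance, form a network with nodes $V\times\Omega$, so that $L=|V||\Omega|$. Node $(v,j,\omega)$ has log-likelihood $\ell_j$. Decompose the block at $v$ as $x_v=\bar m+\Phi a_v+w_v$. For $a\in\mathbb R^n$, let $\pi_{ev}a\in\mathbb R^{n'}$ be the vector of sums of $a$ over the fibers of $\pi_{ev}$. Define

$$\frac{f(x)}L=\operatorname{avg}_vS(x_v)-\kappa\operatorname{avg}_{e=(v,v')}|\pi_{ev}a_v-\pi_{ev'}a_{v'}|^2,\tag{15}$$

with a rational $\kappa\ge\kappa_0$ chosen below.

This has the form (2), with $c_v=\bar m$ and rational coefficients. We have

$$|x-c|^2=|\Omega|\sum_v\big(\sigma^2|a_v|^2+\|w_v\|^2\big),\qquad|\pi_{ev}a|^2\le t|a|^2.$$

Since the graph is regular, the eigenvalues of $A/2$ lie between $\min(\lambda/\sigma^2,\kappa)$ and $\max((\lambda+4\kappa t)/\sigma^2,\kappa)$. The block size $|\Omega|$ is constant, so the construction takes polynomial time.

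*Completeness.* Suppose that a labeling $k$ satisfies every edge. Take $a_v=e_{k(v)}$ and $w_v=0$. Then $x_{v,j,\omega}=y_{j,\omega_{k(v)}}\in\mathcal Y$, and all the edge terms vanish. The benchmark value of this point is $(\bar h-\lambda)L=\alpha L$.

*Soundness.* Put $\Gamma=d+\epsilon-\alpha$. If $\Gamma\le0$, the required bound follows from $f\le0$, and any parameters will do. Otherwise set

$$\phi=\frac\epsilon{\Gamma+\epsilon},\qquad s=\frac{16R^2}{b^2},\qquad\kappa\ge\max\Big(\kappa_0,\frac{128\,\Gamma}{b^2\phi^2}\Big),\qquad\zeta=\frac{\phi^2}{4s^2}.$$

Then take $t=t(\zeta)$ and $\gamma=\phi^2/(8t^4s^2)$. None of these choices depends on $n$.

Suppose that $f(x)>-\Gamma L$, and let $V_0=\{v:S(x_v)>-\Gamma-\epsilon\}$. Since $S\le0$ and $\operatorname{avg}_vS(x_v)>-\Gamma$, the set $V_0$ contains at least a fraction $\phi$ of the vertices. For $v\in V_0$, define

$$I_v=\{k:|a_{v,k}|\ge b/4\},\qquad I_v'=\{k:|a_{v,k}|\ge b/(4t)\}.$$

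By Lemma 5, $1\le|I_v|\le s$ and $|I_v'|\le t^2s$.

At least a fraction $\phi^2/2$ of the edges lie inside $V_0$. We discard two kinds of edges.

- Edges with $|\pi_{ev}a_v-\pi_{ev'}a_{v'}|>b/4$. By (15) and Markov's inequality, their fraction is at most $16\Gamma/(\kappa b^2)\le\phi^2/8$.
- Edges with an endpoint $v\in V_0$ at which $\pi_{ev}$ is not injective on $I_v'$. By Lemma 6 and a union bound, their fraction is at most $\gamma t^4s^2=\phi^2/8$.

At least a fraction $\phi^2/4$ of the edges remain. Let $e=(v,v')$ be one of them. By Lemma 5, there is a $k$ with $|a_{v,k}|\ge b$. The other entries of $a_v$ in the fiber of $k$ are each smaller than $b/(4t)$ in absolute value. So coordinate $\pi_{ev}(k)$ of $\pi_{ev}a_v$ has absolute value at least $3b/4$, and the same coordinate of $\pi_{ev'}a_{v'}$ has absolute value at least $b/2$.

The corresponding fiber at $v'$ contains at most one element of $I_{v'}'$, and its other entries contribute at most $b/4$. Hence it contains some $k'\in I_{v'}$, and $\pi_{ev}(k)=\pi_{ev'}(k')$.

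Give each $v\in V_0$ an independent uniform label from $I_v$, and label the other vertices arbitrarily. Each remaining edge is satisfied with probability at least $s^{-2}$. Some labeling therefore satisfies at least a fraction $\phi^2/(4s^2)=\zeta$ of the edges. Thus the negative instances of Lemma 6 have $\max f\le-\Gamma L=(\alpha-d-\epsilon)L$.

An algorithm with $f(\hat x)\ge\mathrm{OPT}_h-dL$ reaches at least $(\alpha-d)L$ on the positive instances. Evaluating its output distinguishes the two cases. □

## Appendix 4: Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** (a) Let $x^*$ maximize $f$. Since $q(x^*)\ge f(x^*)\ge f(c)$,

$$|x^*-c|^2\le2\|A^{-1}\|\,|f(c)|,\qquad|f(c)|=O(L+|c|^2).$$

So every $x_i^*$ lies in a known cube of polynomial size. Let $\mathcal Y$ be a rational grid of spacing $s$ covering this cube. Because $\nabla f(x^*)=0$, rounding $x^*$ to $\mathcal Y^L$ loses at most $(\|A\|+K)NLs^2/8$. An inverse-polynomial $s$ makes this at most $\epsilon L/2$, and $|\mathcal Y|$ is polynomial because $N$ is fixed. Restricting the MAP benchmark to $\mathcal Y$ cannot increase its deficit. Apply Theorem 2 with accuracy $\epsilon/2$.

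(b) This is Theorem 3 for the MAP benchmark.

(c) Constant $Y$ shows that $\Delta\ge0$. If every $\ell$ is concave, then $\theta=0$ and Jensen's inequality give $\Delta=0$.

Conversely, suppose that $\Delta=0$. The function $\sup_{\ell,p}\Psi_{\ell,p}$ is lower semicontinuous on the compact set $\mathcal M$, so the infimum is attained at the law of some $\theta$. Fix $\ell\in\mathcal F$ and $x,v\in\mathbb R^N$, and put $\varphi(s)=\ell(x+sv)$. Every centered scalar $Y$ with variance $a^2$ then satisfies

$$E\varphi(Y)\le E\varphi(a\sqrt\theta\,Z_1).\tag{16}$$

Suppose first that $E\theta<1$. Take $Y$ uniform on $\pm a$, subtract $\varphi(0)$ from both sides, divide by $a^2/2$, and let $a\to0$. Since $\varphi''$ is bounded, dominated convergence gives $\varphi''(0)\le\varphi''(0)E\theta$. Hence $\varphi''(0)\le0$.

Suppose now that $E\theta=1$. The law $P$ of $\sqrt\theta Z_1$ has mean zero, variance one, and full support. By (16), it maximizes $E\varphi$ among all laws with these moments. Let $k$ be a bounded measurable function with $\int s^jk(s)\,dP=0$ for $j=0,1,2$. For small $a$, both $(1\pm ak)P$ are probability laws with the same moments, so $\int\varphi k\,dP=0$.

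A linear functional that vanishes on the common kernel of three others is a linear combination of them. Hence $\varphi$ agrees $P$-almost everywhere with a polynomial of degree at most two. By continuity and full support, it agrees everywhere. This polynomial is bounded above, so again $\varphi''(0)\le0$.

Since $x$ and $v$ were arbitrary, $\ell$ is concave. □

**Proof of Corollary 1.** Hardness is the case $B=I$, where $B$ stacks the matrices $B_i$. For the algorithm, take $0<\xi\le1/(2K)$ and define

$$\tilde f(w)=\max_x\Big\{q(x)-\frac{|w-Bx+z|^2}{2\xi}\Big\}+\sum_i\ell_i(w_i).$$

This is a network with precision $(BA^{-1}B^T+\xi I)^{-1}$ and center $Bc-z$, and $\max\tilde f\ge\max f$.

Given $w$, let $x$ attain the inner maximum, and put $e=w-Bx+z$. A nonpositive function with Hessian bounded by $K$ satisfies $|\nabla\ell|^2\le2K|\ell|$. Therefore

$$\ell_i(w_i-e_i)\ge\ell_i(w_i)-\xi|\nabla\ell_i(w_i)|^2-\frac{|e_i|^2}{2\xi}\ge(1+2K\xi)\,\ell_i(w_i)-\frac{|e_i|^2}{2\xi}.$$

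Summing over $i$ gives $f(x)\ge(1+2K\xi)\tilde f(w)$. Theorem 4(a) supplies $w$ with

$$0\ge\tilde f(w)\ge\max f-(\Delta+\epsilon/2)L\ge f(c)-(\Delta+\epsilon/2)L.$$

An inverse-polynomial $\xi$ therefore makes the additional loss at most $\epsilon L/2$. □
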